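Claude

*Autonomous unpublished manuscript*

MSC2020: 90C30, 65K05

# A SHORT CONVERGENCE PROOF FOR A TRUNCATED HYBRID CONJUGATE GRADIENT METHOD, AND A COUNTEREXAMPLE WITHOUT TRUNCATION

Hafaidia, Guebbai, Al-Baali and Ghiat state that their hybrid of the DY (Dai–Yuan) and HZ (Hager–Zhang) methods, with strong Wolfe steps, gives $\liminf\|g_k\|=0$ whenever the initial level set is bounded and the gradient is Lipschitz continuous near it. We show that this statement is false, so it cannot be proved at full strength. For a certain coercive $C^\infty$ function of two variables and every admissible choice of parameters, the method has a run on which $\|g_k\|\ge1$ for all $k$. We then prove the stated conclusion, under the original hypotheses, for the method with its conjugate gradient parameter truncated from below. We also prove it for the unmodified method if, in addition, the steps tend to zero or the objective is convex. The proof replaces the usual analysis of blocks of iterations by a one-step estimate for a single potential function.

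*Keywords:* unconstrained optimization, conjugate gradient methods, global convergence, potential function, counterexample.

## Introduction

Let $f$ be a smooth function on $\mathbb R^n$. A conjugate gradient method seeks a minimizer of $f$ through the iteration

$$x_{k+1}=x_k+\alpha_kd_k,\qquad k\ge1. \tag{0.1}$$

We write $g_k=\nabla f(x_k)$, $s_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$. The steplength $\alpha_k>0$ may be any number that satisfies the strong Wolfe conditions

$$f(x_{k+1})-f(x_k)\le\delta\alpha_kg_k^\top d_k, \tag{0.2}$$

$$|g_{k+1}^\top d_k|\le-\sigma g_k^\top d_k, \tag{0.3}$$

with fixed $0<\delta<\frac12$ and $\delta<\sigma<1$. Classical methods take $d_{k+1}=-g_{k+1}+\beta_kd_k$. Three choices of $\beta_k$, due to [2–4], concern us:

$$\beta_k^{HS}=\frac{g_{k+1}^\top y_k}{d_k^\top y_k},\qquad \beta_k^{DY}=\frac{\|g_{k+1}\|^2}{d_k^\top y_k},\qquad \beta_k^{HZ}=\beta_k^{HS}-2\|y_k\|^2\frac{d_k^\top g_{k+1}}{(d_k^\top y_k)^2}.$$

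Hafaidia, Guebbai, Al-Baali and Ghiat [1] combine the DY and HZ directions linearly. Their main result [1, Theorem 1] asserts that

$$\liminf_{k\to\infty}\|g_k\|=0 \tag{0.4}$$

if the initial level set is bounded and $\nabla f$ is Lipschitz continuous near it. Two steps of their argument are not justified. First, the limit $\|s_k\|\to0$ is deduced from (0.2), which yields only $g_k^\top s_k\to0$. Second, [4, Theorem 3.2] is applied to $\beta_k^{HZ}$, although that theorem concerns a truncation of $\beta_k^{HZ}$. We show that the assertion itself is false.

The reason is that the hybrid method follows the HS directions whenever $g_{k+1}^\top d_k=0$. Powell [5] showed that these directions can lead to cycling near nonstationary points, and Dai [6] gave such an example with Wolfe steps and small $\delta$. Diao [7] recently treated all Wolfe constants, but his iterates are unbounded, so his example does not meet the hypotheses of [1]. Our example adapts the mechanism of Powell and Dai. It has bounded level sets and works for all admissible parameters.

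The known remedy is to truncate $\beta_k$ from below. Gilbert and Nocedal [8] proved convergence for Powell's truncation at zero, and their analysis was extended in [4, 9]. The proof in [8] has three stages. It shows that the changes in $d_k/\|d_k\|$ are square summable, finds blocks of iterations containing many long steps, and shows that such a block leaves the level set. The version in [4] instead estimates products of the parameters over blocks.

We keep from [8] the ideas that the unit direction turns slowly and that short steps give small parameters. All three stages are then replaced by one estimate for the increment of

$$V_k=\ln\|d_k\|-C\,\frac{x_k^\top d_k}{\|d_k\|}.$$

No blocks, counting or series are needed. We have not found this potential in the literature. Under the hypotheses of [1], it gives (0.4) for the truncated hybrid method, and for the original method when $\|s_k\|\to0$ or $f$ is convex.

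Section 1 recalls the method and derives the bounds we need. Section 2 contains the convergence proof and Section 3 the counterexample. Section 4 summarizes the results. No proof below relies on an outside lemma from this literature.

## § 1. The hybrid algorithm and its truncation

Fix $\hat\sigma>0$ and $0<c_-\le c_+$, and let $c_k\in[c_-,c_+]$. This covers both the constant and the variable choice of $c$ in [1]. Put

$$\Delta_k=\|g_{k+1}\|^2d_k^\top y_k-(d_k^\top g_{k+1})(y_k^\top g_{k+1}).$$

The method of [1] is governed by the test

$$\|g_{k+1}\|^2\ge\sigma|g_k^\top g_{k+1}|+\hat\sigma, \tag{1.1}$$

and its parameters are

$$(\eta_k,\beta_k)=\begin{cases}\dfrac{c_k\|g_{k+1}\|^2}{\Delta_k}\,\big(d_k^\top y_k,\ y_k^\top g_{k+1}\big),&\text{if (1.1) holds},\\[2mm](1,\beta_k^{HZ}),&\text{otherwise}.\end{cases} \tag{1.2}$$

We allow $\beta_k$ to be moved towards zero.

**Algorithm 1.**

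*Step 1.* Choose $x_1$, and put $d_1=-g_1$ and $k=1$.

*Step 2.* Stop if $g_k=0$.

*Step 3.* Find $\alpha_k>0$ satisfying (0.2) and (0.3), and define $x_{k+1}$ by (0.1).

*Step 4.* Compute $(\eta_k,\beta_k)$ from (1.2), choose $b_k$ in the closed interval with endpoints $0$ and $\beta_k$, and put

$$d_{k+1}=-\eta_kg_{k+1}+b_kd_k. \tag{1.3}$$

*Step 5.* Increase $k$ by one and return to Step 2.

The *original method*, which is Algorithm 1 of [1] with zero tolerance, takes $b_k=\beta_k$. The *truncated method* uses one of the two rules

$$b_k=\max\{\beta_k,0\},\qquad b_k=\max\Big\{\beta_k,\ \frac{-1}{\|d_k\|\min\{\nu,\|g_k\|\}}\Big\}, \tag{1.4}$$

where $\nu>0$ is fixed. These are the rules of [8] and [4], respectively. A finite run ends at a stationary point, so we consider only infinite runs.

Write $p_k=-g_k^\top d_k$. By (0.3),

$$|d_k^\top g_{k+1}|\le\sigma p_k,\qquad(1-\sigma)p_k\le d_k^\top y_k\le(1+\sigma)p_k. \tag{1.5}$$

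The next lemma collects elementary estimates. Those for $b_k=\beta_k$ are essentially in [1, 4].

**Lemma 1.** *Let $c_0=\min\{\frac78,\frac12c_-(1-\sigma)\}$. Algorithm 1 satisfies $p_k\ge c_0\|g_k\|^2$ for all $k$. If $\{g_k\}$ is bounded, there is a constant $K$ such that*

$$0<\eta_k\le K,\qquad|b_k|\le K\|y_k\|/p_k. \tag{1.6}$$

P r o o f. We have $p_1=\|g_1\|^2$. Assume $p_k>0$, and put $\bar d=-\eta_kg_{k+1}+\beta_kd_k$.

Suppose that (1.1) holds. Since $\Delta_k=p_k\|g_{k+1}\|^2+(d_k^\top g_{k+1})(g_k^\top g_{k+1})$, relations (1.1) and (1.5) give $\hat\sigma p_k\le\Delta_k\le2p_k\|g_{k+1}\|^2$. Hence

$$\frac{c_k(1-\sigma)}2\le\eta_k\le\frac{2c_k\|g_{k+1}\|^2}{\hat\sigma},\qquad|\beta_k|\le\frac{c_k\|g_{k+1}\|^3}{\hat\sigma}\,\frac{\|y_k\|}{p_k}.$$

The definition of $\Delta_k$ also gives $g_{k+1}^\top\bar d=-c_k\|g_{k+1}\|^2$.

Otherwise $\eta_k=1$. Put $w=d_k^\top g_{k+1}/d_k^\top y_k$, so that $|w|\le\sigma/(1-\sigma)$. Then

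$$|\beta_k|=\frac{|(g_{k+1}-2wy_k)^\top y_k|}{d_k^\top y_k}\le\frac{\|g_{k+1}-2wy_k\|}{1-\sigma}\,\frac{\|y_k\|}{p_k},$$

$$g_{k+1}^\top\bar d=-\tfrac78\|g_{k+1}\|^2-2\big\|wy_k-\tfrac14g_{k+1}\big\|^2.$$

In both cases $d_{k+1}$ is a convex combination of $\bar d$ and $-\eta_kg_{k+1}$. Each of these has inner product at most $-c_0\|g_{k+1}\|^2$ with $g_{k+1}$, which completes the induction. The displayed bounds and $|b_k|\le|\beta_k|$ give (1.6). □

## § 2. Global convergence result

The hypotheses are those of [1], with the starting point denoted by $x_1$.

**H1.** The set $S=\{x: f(x)\le f(x_1)\}$ is bounded.

**H2.** On some neighbourhood of $S$, the function $f$ is bounded below and has a gradient that is Lipschitz continuous with constant $L$.

The main step is a statement about sequences, with no reference to $f$.

**Lemma 2.** *Let $\{x_k\}$ be a bounded sequence satisfying (0.1) with $\alpha_k>0$ and $d_k\ne0$. Suppose that real numbers $b_k$ and constants $C\ge0$, $\theta<1$ satisfy*

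$$\sup_k\|d_{k+1}-b_kd_k\|<\infty,\qquad|b_k|\le\theta+C\|s_k\|,\qquad\liminf_{k\to\infty}b_k\ge0.$$

*Then $\|d_k\|$ does not tend to infinity.*

P r o o f. Suppose that $\|d_k\|\to\infty$. Let $\|x_k\|\le R$, and put $u_k=d_k/\|d_k\|$ and $r_k=\|d_{k+1}\|/\|d_k\|$. Dividing the first hypothesis by $\|d_k\|$ gives $r_ku_{k+1}=b_ku_k+o(1)$. Taking norms and using the third hypothesis, we get $r_k=|b_k|+o(1)=b_k+o(1)$. Therefore

$$r_k(u_{k+1}-u_k)\to0,\qquad r_k\le\theta+C\|s_k\|+o(1). \tag{2.1}$$

Let $V_k=\ln\|d_k\|-Cx_k^\top u_k$. Since $s_k^\top u_k=\|s_k\|$,

$$V_{k+1}-V_k=\ln r_k-C\|s_k\|-Cx_{k+1}^\top(u_{k+1}-u_k). \tag{2.2}$$

As $V_k\to\infty$, this increment is nonnegative for infinitely many $k$. For these $k$, (2.2) gives $r_k\ge e^{-2CR}$, so $u_{k+1}-u_k\to0$ along them by (2.1). Along the same indices, $\ln r_k\le r_k-1$ now yields

$$0\le V_{k+1}-V_k\le r_k-1-C\|s_k\|+o(1)\le\theta-1+o(1),$$

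which is impossible. □

**Theorem 1.** *Assume **H1** and **H2**, and let $\{x_k\}$ be an infinite run of Algorithm 1. Then $\liminf_{k\to\infty}\|g_k\|=0$ in each of the following cases:*

(a) *$b_k$ is given by either rule in (1.4);*

(b) *$\liminf_{k\to\infty}b_k\ge0$;*

(c) *$\|s_k\|\to0$;*

(d) *$f$ is convex on $\mathbb R^n$.*

*Cases* (b)–(d) *apply in particular to the original method.*

P r o o f. Suppose that $\|g_k\|\ge\gamma>0$ for all $k$. By Lemma 1, $p_k\ge c_0\gamma^2$. By (0.2) the iterates stay in $S$, so $\{x_k\}$ and $\{g_k\}$ are bounded. The values $f(x_k)$ decrease to a finite limit, so (0.2) gives $\alpha_kp_k\to0$, and hence $\alpha_k\to0$. As in Zoutendijk's argument [10],

$$(1-\sigma)c_0\gamma^2\le d_k^\top y_k\le L\alpha_k\|d_k\|^2,$$

and therefore $\|d_k\|\to\infty$. By (1.3) and (1.6), the vectors $d_{k+1}-b_kd_k$ are bounded, and

$$|b_k|\le\frac{K}{c_0\gamma^2}\|y_k\|\le\frac{KL}{c_0\gamma^2}\|s_k\|. \tag{2.3}$$

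Lemma 2 with $\theta=0$ now forces $\liminf b_k<0$.

This contradicts (b). It contradicts (a), because $b_k\ge0$ or $b_k\ge-1/(\|d_k\|\min\{\nu,\gamma\})$, and the latter bound tends to zero. It contradicts (c) by (2.3).

In case (d), we use (2.3) and the compactness of $S$ to choose a subsequence along which $x_k\to x$ and $x_{k+1}\to x'$, with $\nabla f(x)\ne\nabla f(x')$. Since $0\le s_k^\top y_k\le2\alpha_kp_k\to0$, we have $(\nabla f(x')-\nabla f(x))^\top(x'-x)=0$. The convex function $z\mapsto f(z)-\nabla f(x)^\top z$ thus has zero derivative along the segment $[x,x']$ at both endpoints, so it is constant on that segment. It is minimized at $x$, hence also at $x'$. This gives $\nabla f(x')=\nabla f(x)$, a contradiction. □

Lemma 2 also reproves the general theorem of Gilbert and Nocedal [8, Theorem 4.3]. That theorem gives (0.4) for classical methods under **H1**, **H2**, $\beta_k\ge0$, sufficient descent, the Zoutendijk condition and Property $(*)$. Indeed, suppose that $\inf\|g_k\|>0$. Sufficient descent and the Zoutendijk condition give $\|d_k\|\to\infty$. Property $(*)$ provides $b>1$ and $\lambda>0$ such that $|\beta_k|\le b$ always, and $|\beta_k|\le1/(2b)$ when $\|s_k\|\le\lambda$. Lemma 2 then gives a contradiction with $\theta=1/(2b)$ and $C=b/\lambda$.

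## § 3. A counterexample for the original method

We now show that **H1** and **H2** alone do not imply (0.4) when $b_k=\beta_k$. As in [5, 6], one coordinate of the iterates moves to and fro while the other decays geometrically. We also use the fact that conjugacy and descent determine the search ray in the plane (see [6] and [7, Lemma 2]). A shift by $1/k$ in the first coordinate separates the iterates enough for the function values to be prescribed.

**Theorem 2.** *There are a coercive function $f\in C^\infty(\mathbb R^2)$ and a point $x_1$, satisfying **H1** and **H2**, with the following property. For all admissible $\delta,\sigma,\hat\sigma$ and $c_k$, the original method has an infinite run from $x_1$ on which $\|g_k\|\ge1$ and $\|s_k\|\ge3$ for every $k$.*

P r o o f. *Gradients and directions.* Let $A=\operatorname{diag}(-\frac34,1)$, and define

$$G_1=(-\sqrt6,\,1),\qquad G_2=(\tfrac12\sqrt6,\,3),\qquad G_{k+2}=AG_k,$$

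$$v_1=(\sqrt6,\,-1),\qquad v_2=(\sqrt6,\,-\tfrac92),\qquad v_{k+2}=A^{-1}v_k.$$

Thus $G_3=(\frac34\sqrt6,1)$ and $v_3=(-\frac43\sqrt6,-1)$. Direct calculation gives

$$G_2^\top v_1=G_3^\top v_2=0,\qquad G_1^\top v_2=G_2^\top v_2=-\tfrac{21}2,\qquad G_1^\top v_1=G_2^\top v_3=G_3^\top v_3=-7.$$

Since $G_{i+2}^\top v_{j+2}=G_i^\top v_j$, for every $k$ we have

$$G_{k+1}^\top v_k=0,\qquad(G_{k+1}-G_k)^\top v_{k+1}=0,\qquad G_k^\top v_k\in\{-7,-\tfrac{21}2\}. \tag{3.1}$$

Write $G_k=(P_k,h_k)$ and $v_k=(D_k,E_k)$, and let $\rho=\sqrt3/2<1$. Then $h_k=1$ for odd $k$ and $h_k=3$ for even $k$. The numbers $E_k$ are bounded, and $P_k$ and $1/D_k$ are $O(\rho^k)$. The signs of $D_k$ repeat the pattern $+,+,-,-$.

*Points and values.* Put $a_k=-4\sin(k\pi/2)+1/k$. The differences $a_{k+1}-a_k$ have the same sign pattern, and their absolute values lie in $[3,5]$. Hence $\lambda_k=(a_{k+1}-a_k)/D_k$ is positive and $O(\rho^k)$. Define

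$$t_k=-\sum_{j\ge k}\lambda_jE_j,\qquad F_k=-\frac12\sum_{j\ge k}\lambda_jG_j^\top v_j,\qquad x_k=(a_k,t_k).$$

Both $t_k$ and $F_k$ are $O(\rho^k)$, the sequence $\{x_k\}$ is bounded, and

$$x_{k+1}-x_k=\lambda_kv_k,\qquad F_{k+1}-F_k=\tfrac12\lambda_kG_k^\top v_k. \tag{3.2}$$

*The function.* Choose a smooth function $h$ on $\mathbb R$ that equals $3$ for $|a|\le1$ and $1$ for $|a|\ge2$. Since $|a_k|\le\frac12$ for even $k$ and $|a_k|\ge3$ for odd $k$, we have $h(a_k)=h_k$ and $h'(a_k)=0$. Choose a smooth function $\chi$ that is supported in $[-\frac12,\frac12]$ and equals $1$ near $0$. Put

$$\varphi(a)=\sum_{k\ge1}\big(F_k-h_kt_k+P_k(a-a_k)\big)\,\chi\big(k(k+1)(a-a_k)\big).$$

For each $m\ge0$, the $m$th derivative of the $k$th term is $O(k^{2m}\rho^k)$, uniformly in $a$. So $\varphi$ is smooth and bounded, and the series can be differentiated termwise. For $j\ne k$ we have $|a_j-a_k|\ge1/(k(k+1))$, so the $k$th term vanishes near $a_j$. Consequently

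$$\varphi(a_k)=F_k-h_kt_k,\qquad\varphi'(a_k)=P_k.$$

Finally, let $\psi\in C^\infty(\mathbb R^2)$ vanish on an open disc containing all the $x_k$ and equal $a^2+t^2$ outside a larger disc. Define

$$f(a,t)=h(a)\,t+\varphi(a)+\psi(a,t).$$

This function is smooth and coercive, so **H1** holds, and **H2** holds on any open disc containing $S$. By construction, $f(x_k)=F_k$ and $\nabla f(x_k)=G_k$.

*The run.* We have $d_1=-G_1=v_1$. Suppose that the method has reached $x_k$ with $d_k=\mu_kv_k$, where $\mu_k>0$. The steplength $\alpha_k=\lambda_k/\mu_k$ leads to $x_{k+1}$. It satisfies (0.2) by (3.2), since $\delta<\frac12$. It satisfies (0.3) because $g_{k+1}^\top d_k=0$ by (3.1).

This orthogonality reduces the two cases of (1.2) to $(c_k,c_k\beta_k^{HS})$ and $(1,\beta_k^{HS})$. In either case

$$d_{k+1}=\eta_k(-g_{k+1}+\beta_k^{HS}d_k),\qquad\eta_k>0,$$

so $y_k^\top d_{k+1}=0$ and $g_{k+1}^\top d_{k+1}<0$. By (3.1), the vector $v_{k+1}$ satisfies the same two relations. Since $y_k\ne0$ and the dimension is two, $d_{k+1}$ is a positive multiple of $v_{k+1}$. This completes the induction.

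On this run, $\|g_k\|\ge h_k\ge1$ and $\|s_k\|\ge|a_{k+1}-a_k|\ge3$. □

The example extends to every $n>2$: add the squares of the new variables to $f$ and start those variables at zero. The steplengths are among those permitted by the algorithm in [1]. We do not claim that a particular line search code would return them.

Changing the second case of (1.2), as suggested at the end of [1, § 2], does not restore the theorem. In our example $|g_k^\top g_{k+1}|\le6$ and $\|g_{k+1}\|\ge1$, so (1.1) holds at every iteration if $6\sigma+\hat\sigma\le1$. This includes the values $\sigma=0.1$ and $\hat\sigma=10^{-4}$ proposed in [1]. For them the second case is never used.

## § 4. Conclusion

The convergence theorem of [1] is false as stated, even for coercive $C^\infty$ functions of two variables. Its conclusion holds under the original hypotheses once $\beta_k$ is truncated as in (1.4). It also holds without truncation if, in addition, the steps tend to zero or the objective is convex. These positive results, as well as the theorem of Gilbert and Nocedal, follow from the one-step identity (2.2).
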